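# Multistage Stochastic Decomposition with Two Amendments: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistage stochastic decomposition (MSD) algorithm of Sen and Zhou approximates a multi-stage stochastic linear program by sampling one path per iteration. We give a short proof of a corrected form of their main theorem. We assume a finite scenario tree, a compact first stage, finite nodal optima, nonnegative value functions, and proximal weights bounded away from zero and infinity. We also amend the algorithm at intermediate nodes, where one cut is added and the incumbent is replaced at every visit. Then, with probability one, function values and subgradients are consistent along the incumbent states, and every accumulation point of the incumbents is optimal. Three examples show that the statement in their 2012 manuscript needs correction. The incumbents can oscillate when the optimum is not unique, and, with the manuscript's rank assumption read in slack form, neither amendment can be omitted.

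**Keywords:** multi-stage stochastic programming, sequential sampling, stochastic decomposition, proximal methods

## 1 Introduction

Multi-stage stochastic linear programs describe planning problems, such as reservoir operation and asset management, in which decisions alternate with observations. Their scenario trees are often too large to traverse, and so one samples. Stochastic dual dynamic programming (SDDP, Pereira and Pinto 1991) samples paths from a known distribution. Stochastic decomposition (SD, Higle and Sen 1991, 1994) also estimates the distribution as it runs. Sen and Zhou (2012), cited below as SZ, extended regularized SD to scenario trees. Their main result, Theorem 4.5, asserts that the approximations are asymptotically consistent at every node and that the limit of the first-stage incumbents is optimal. The existence of that limit is their Theorem 4.4.

Among related results, Girardeau, Leclère and Philpott (2015) prove convergence of unregularized methods with known probabilities. Asamov and Powell (2018) and Guigues, Lejeune and Tekaya (2017) add proximal terms whose weights tend to zero. These results do not cover MSD, whose weights do not vanish and whose old cuts are continually shrunk. The closest successor of MSD, due to Gangammanavar and Sen (2021), assumes stagewise independence and recomputes the later incumbents along each path.

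The result of SZ cannot be proved exactly as printed. Our version differs from it in three respects, each justified by an example in section 4.6.

a) We prove that the incumbents approach the set of optimal policies, and that they converge if the optimal policy is unique. Without uniqueness they may oscillate forever.

b) At intermediate nodes we add one cut, built from the multipliers of the forward pass. Without it MSD may converge to the worst first-stage decision.

c) At intermediate nodes we replace the incumbent at every visit. Otherwise it may remain at a nonoptimal decision.

For two-stage problems b) and c) change nothing. In other respects the theorem keeps its scope: it covers all nodes, the whole sequence of iterations, arbitrary dependence between stages, and unbounded feasible sets after the first stage. All comparisons refer to the manuscript of February 2012. We have not checked them against the journal version.

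The argument of SZ passes through stability of quadratic programs, uniform convergence of three families of functions, and a convergence theorem of Higle and Sen (1992). Ours rests on the optimality inequality of a proximal step. That inequality shows that the iterates must pause frequently, that the approximations become accurate during a pause, and that the incumbents cannot drift from optimality between pauses. Apart from LP duality and elementary probability, we use Hoffman's bound and, for unbounded feasible sets only, the perceptron boundedness theorem.

Several ingredients are borrowed. The added cut uses the aggregate linearization of bundle methods (Kiwiel 1983). The descent estimate follows regularized decomposition (Ruszczyński 1986, Higle and Sen 1994), and the distance estimate is that of the proximal point method (Rockafellar 1976). Backward induction on accuracy at trial points is standard for SDDP. Counting changes of an approximation through its integral appears in Leclère (2026, Lemma 3.3).

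Section 2 states the model and section 3 the algorithm. Section 4 contains the proof and the examples, and section 5 concludes.

## 2 Multi-Stage Stochastic Programming Models

Consider a finite tree with root $0$ and leaves at stage $T$. Node $n$ has stage $t(n)$ and children $\mathbb C_n$, and a child $m$ has conditional probability $p_m$. We write $m\prec n$ if $m$ is a proper ancestor of $n$, and call $n$ *intermediate* if $0<t(n)<T$.

In state $x$ at node $n$ one chooses $u\in U_n(x)=\{u: D_nu\le b_n-C_nx\}$, and child $m$ receives the state $\chi_m(x,u)=a_m+A_mx+B_mu$. The initial state $x_0$ is given. Define

$$f_n(x,u)=c_n^\top x+d_n^\top u+\sum_{m\in\mathbb C_n}p_m\,h_m(\chi_m(x,u)),\qquad h_n(x)=\min_{u\in U_n(x)}f_n(x,u),\tag{1}$$

and let $U_n^*(x)$ be the set of minimizers. An *optimal policy* chooses $u_n\in U_n^*(x_n)$ at every non-terminal node, with the states given by the dynamics.

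Let $X_n$ be polyhedra of *admissible* states, with $X_0=\{x_0\}$. A pair $(x,u)$ is *feasible* if $x\in X_n$ and $u\in U_n(x)$, and we require $\chi_m$ to map feasible pairs into $X_m$. One may take the reachable states, or the whole space if the assumptions below hold there. We keep the numbering of SZ.

A1) $U_0(x_0)$ is nonempty and compact.

A2) At admissible states, the nodal programs (4) formed by the algorithm have finite optima. So do (1) and its sample mean version, as SZ take for granted.

A3) $h_n\ge0$ on $X_n$ for $n\ne0$.

A5) Every $p_m$ is positive.

We do not need their A4, which asks that $D_n$ depend only on the stage and have full row rank. Taken literally, it would leave the dual of (4) at most one feasible point and make every $h_n$ affine. In Examples 2 and 3 we therefore read it as a condition on the matrix with slack columns, where it is automatic.

We use two facts about polyhedra. First, a linear program with a fixed matrix and a finite optimum has a (basic) optimal solution whose norm is at most a constant times that of its right-hand side. Second, for each matrix $M$ there is a $K$ such that the distance from $u$ to a nonempty set $\{v:Mv\le r\}$ is at most $K\|(Mu-r)_+\|$ (Hoffman 1952). The functions in (1) are polyhedral, hence Lipschitz on their domains. Apply Hoffman's bound to $U_n(y)$, first alone and then with the inequality $f_n(y,\cdot)\le h_n(y)$ added. For feasible $(x,u)$ and $y\in X_n$ this gives

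$$\operatorname{dist}(u,U_n(y))\le K\|x-y\|,\qquad \operatorname{dist}(u,U_n^*(y))\le K\big(\|x-y\|+f_n(x,u)-h_n(x)\big).\tag{2}$$

## 3 The Multi-stage SD Algorithm

### 3.1 The method of Sen and Zhou

After $k$ iterations, node $n$ has been visited $\kappa_n^k$ times, and $p_m^k=\kappa_m^k/\kappa_n^k$ for $m\in\mathbb C_n$. Each non-root node stores affine *cuts*, whose maximum is $h_n^k$. Substituting $p_m^k$ and $h_m^k$ in (1) defines $f_n^k$. Each non-terminal node stores an incumbent $\hat u_n^k$, and the dynamics turn these into incumbent states $\hat x_n^k$.

A *linearization* $\lambda\le f_n^k$ is obtained by replacing each $h_m^k$ with a convex combination of its cuts. To form a cut at a trial state $y$, consider

$$\min\{\lambda(y,u):u\in U_n(y)\}.\tag{4}$$

Take a basic optimal dual solution $\pi$, so that $\pi\le0$ and $D_n^\top\pi=\nabla_u\lambda$, and put $\ell(x)=\lambda(x,0)+\pi^\top(b_n-C_nx)$. By duality, $\ell(x)\le\lambda(x,u)$ at all feasible pairs, and $\ell(y)$ is the value of (4).

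Fix $q\in(0,1)$ and $0<\underline\sigma\le\bar\sigma$. The weights $\sigma_k\in[\underline\sigma,\bar\sigma]$ may follow any rule. Iteration $k$ is as follows.

---

1. **Simulate decisions.** Draw a path from the true distribution, independently of the past. Starting from $x_0$, compute candidate states $x_n^k$ along it by the dynamics, using at non-terminal nodes the candidates
$$u_n^k=\operatorname{argmin}\Big\{f_n^{k-1}(x_n^k,u)+\tfrac{\sigma_k}{2}\|u-\hat u_n^{k-1}\|^2:u\in U_n(x_n^k)\Big\}.\tag{3}$$

2. **Form cuts.** Going backward through the non-root nodes of the path, form a cut at the candidate state and another at the incumbent state (if (4) is solvable there). The linearizations of $f_n^k$ use the cut just formed for the child on the path, and a supporting cut for each other child.

3. **Update approximations.** At each of these nodes, before passing to its parent, put
$$h_n^k=\max\{\text{new cuts},\ \theta\,h_n^{k-1}\},\tag{5}$$
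where $\theta=1$ at terminal nodes and $\theta=(\kappa_n^k-1)/\kappa_n^k$ at intermediate nodes.

4. **Update incumbents.** Replace the incumbents on the path by the candidates if, with $x_0$ suppressed,
$$f_0^k(u_0^k)-f_0^k(\hat u_0^{k-1})\le q\,\big[f_0^{k-1}(u_0^k)-f_0^{k-1}(\hat u_0^{k-1})\big].\tag{6}$$

---

Nodes off the path keep all their data, including their last candidate state and decision. New nodes are initialized by solving the deterministic LP for the rest of the sampled path.

### 3.2 Two amendments

The optimal multipliers of (3) define a linearization $\lambda_n^k$ of $f_n^{k-1}$ with two properties. It agrees with $f_n^{k-1}$ at $(x_n^k,u_n^k)$, and $u_n^k$ still solves (3) when $\lambda_n^k$ replaces $f_n^{k-1}$. Hence, for all $v\in U_n(x_n^k)$,

$$f_n^{k-1}(x_n^k,u_n^k)-f_n^{k-1}(x_n^k,v)\ \le\ \lambda_n^k(x_n^k,u_n^k)-\lambda_n^k(x_n^k,v)\ \le\ \sigma_k\langle u_n^k-\hat u_n^{k-1},\,v-u_n^k\rangle.\tag{7}$$

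The *amended algorithm* makes two changes at each intermediate node of the path.

R1) The new cuts also include the one formed from $\lambda_n^k$ at $x_n^k$.

R2) We put $\hat u_n^k=u_n^k$ whatever the outcome of (6).

The root is still governed by (6). The extra work is one program (4) per intermediate node of the path.

## 4 Asymptotic Convergence

Sections 4.1–4.5 concern the amended algorithm under A1–A3 and A5.

Following SZ, let $\mathcal H_n^k$ be the sample mean value function, defined by (1) with $p^k$ in place of $p$ at every stage. At an intermediate node put

$$\phi_n^k(x)=\min_{u\in U_n(x)}\Big\{f_n^k(x,u)+\tfrac{\sigma_k}2\|u-\hat u_n^k\|^2\Big\},\qquad F_n^k(x)=f_n^k(x,u^+(x)),$$

where $u^+(x)$ is the minimizer. Terminal nodes have no proximal term, and there $\phi_n^k=F_n^k=h_n$. We write $g\in\partial G(x)$ if $G(y)\ge G(x)+g^\top(y-x)$ for all $y\in X_n$.

**Sampling.** Call $\lceil\Lambda\log k\rceil$ consecutive iterations within $[k/2,k]$ a *round*. For a large enough constant $\Lambda$, the following hold with probability one:

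- each $\kappa_n^k/k$ has a positive limit;
- $p_m^k-p_m=O(k^{-1/3})$;
- for large $k$, every round visits every node.

The first two follow from the law of the iterated logarithm. The third follows from the Borel–Cantelli lemma, since a node of probability $P$ is missed by some round with probability at most $k(1-P)^{\Lambda\log k}\le k^{-2}$. We fix such a run and take $k$ large. The rest of the proof is deterministic.

**Conventions.** A sequence is *small* if it is $O(k^{-\alpha})$ for some $\alpha>0$. Smallness survives finite sums, positive powers and multiplication by $\log k$. The symbols $K$ and $\varepsilon_k$ denote a constant and a small sequence, which may depend on the run and change from line to line. Estimates involving them are uniform over any fixed bounded set of states and decisions.

Let $s_n^k=\|u_n^k-\hat u_n^{k-1}\|$ and $\xi_n^k=\|x_n^k-x_n^{k-1}\|$. By R2, both vanish off the path, and $(x_n^k,\hat u_n^k)$ is always feasible.

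During iterations $i,\dots,j$, all candidates and incumbents at a node $m$ lie within $\sum_{l=i}^js_m^l$ of $\hat u_m^{i-1}$. A state is a fixed affine function of the decisions at the ancestors. Therefore any two states $y,y'$ of $n$ generated by candidates or incumbents of these iterations satisfy

$$\|y-y'\|\le K\sum_{m\prec n}\sum_{l=i}^js_m^l.\tag{8}$$

### 4.1 Lemma for the Approximations

*a) All cuts and linearizations have bounded coefficients. Thus the $h_n^k$ and $f_n^k$ are uniformly Lipschitz, and uniformly bounded on bounded sets.*

*b) $h_n^k\ge h_n^{k-1}-K/k$ and $f_n^k\ge f_n^{k-1}-K/k$.*

*c) $h_n^k\le h_n+Kk^{-1/3}$ on $X_n$, and $f_n^k\le f_n+Kk^{-1/3}$ at feasible pairs.*

**Proof.** a) Use backward induction. Bounded cuts at the children give bounded linearizations, hence bounded basic dual solutions, hence bounded cuts. The factor in (5) only shrinks them.

b) This follows from a), because $1-\theta$ and $p_m^k-p_m^{k-1}$ are $O(1/k)$.

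c) At terminal nodes this is weak duality. The bound at the children of $n$ gives the bound for $f_n^k$. Evaluating at an optimal decision, we see that a cut formed at iteration $i$ is at most $h_n+Ki^{-1/3}$. Enlarging $K$ covers the finitely many early cuts. By iteration $k$ the cut has been multiplied by $\kappa_n^i/\kappa_n^k\le\min\{1,Ki/k\}$. Since $h_n\ge0$, it is then at most $h_n+Ki^{2/3}/k\le h_n+Kk^{-1/3}$. ■

### 4.2 Lemma for Boundedness

*The candidate and incumbent states and decisions are bounded.*

This is immediate if the sets $U_n(x)$ at intermediate nodes are bounded, and the proof can then be skipped.

**Proof.** Use forward induction, starting from A1. Let $n$ be intermediate, with bounded states $x_n^k$. At a visit, $u_n^k$ is the projection of $\hat u_n^{k-1}-\nabla_u\lambda_n^k/\sigma_k$ on $U_n(x_n^k)$. Hence $s_n^k$ is bounded, by (2) and Lemma 4.1a. The optimality conditions read

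$$\sigma_k(u_n^k-\hat u_n^{k-1})=-D_n^\top\pi-D_n^\top\mu.$$

Here $\pi\le0$ is the dual solution used in R1, and $\mu\ge0$ is supported on the rows active at $u_n^k$. Taking $\mu$ basic makes both bounded. So each step is a combination, with bounded nonnegative weights, of vectors $e$ from a finite set: the rows of $D_n$ and their negatives. Every $e$ used satisfies $e^\top u_n^k\le K$, by feasibility for a row and by activity for a negated row.

Round the accumulated weight of each $e$ down to an integer. This displaces the iterates by a bounded amount. The rounded iterates are joined by moves $z\to z+e$, boundedly many per iteration, so each move has $e^\top z\le\tau^2$ for some constant $\tau$.

The perceptron boundedness theorem (Block and Levin 1970) states that a sequence $z_{i+1}=z_i+e_i$ in Euclidean space is bounded if the $e_i$ lie in a finite set and $e_i^\top z_i\le0$. It applies in one more dimension when each move is replaced by $(z,-\tau)\to(z+e,0)\to(z+e,-\tau)$. ■

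Now take $v$ in (7) to be a bounded solution of the program (4) used in R1. At every visit to an intermediate node we obtain

$$h_n^k(x_n^k)\ge f_n^{k-1}(x_n^k,u_n^k)-Ks_n^k.\tag{9}$$

At a terminal node we simply have $h_n^k(x_n^k)=h_n(x_n^k)$.

### 4.3 Lemma for Frequent Accurate Visits

*Fix $\beta\in(0,1)$. For every large $k$, each non-terminal node $n$ has a visit $j\in[k-k^\beta,k)$ at which $s_n^j\le\varepsilon_k$ and*

$$f_n(x_n^j,u_n^j)\le f_n^{j-1}(x_n^j,v)+\varepsilon_k\qquad\text{for }v\in U_n(x_n^j).\tag{10}$$

**Proof.** Let $W$ be the set of iterations in $[k-k^\beta,k)$, and let $\operatorname{av}$ denote the average over $i\in W$. Note that $1/|W|$ is small.

*The approximations change little on average.* Take a cube $Q$, of dimension $N$ say, containing all the pairs $(x_n^i,u_n^i)$ and $(x_n^i,\hat u_n^i)$. Let $\Delta_i=\max_Q|f_n^i-f_n^{i-1}|$. By Lemma 4.1, the functions $\rho_i=f_n^i-f_n^{i-1}+K/i$ are nonnegative, uniformly bounded and uniformly Lipschitz on $Q$. Each is at least half its maximum on a subcube with side proportional to that maximum, so

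$$(\max\nolimits_Q\rho_i)^{N+1}\le K\int_Q\rho_i .$$

The sum of these integrals over $W$ is bounded, because the differences telescope. By Jensen's inequality, $\operatorname{av}\Delta_i$ is small.

*The steps are small on average.* With $V_i=f_n^i(x_n^i,\hat u_n^i)$, we claim that

$$\underline\sigma\,(s_n^i)^2\le V_{i-1}-V_i+K(\Delta_i+\xi_n^i).\tag{11}$$

There are three cases.

- If the candidate is accepted, apply (7) with a point $v$ within $K\xi_n^i$ of $\hat u_n^{i-1}$, which exists by (2). The left side is at least $V_i-V_{i-1}-\Delta_i-K\xi_n^i$, and the right side is at most $-\sigma_i(s_n^i)^2+K\xi_n^i$.
- If $n$ is off the path, then $s_n^i=0$ and $V_i=V_{i-1}$.
- If the candidate is rejected, then $n=0$ and $|V_i-V_{i-1}|\le\Delta_i$. The predicted decrease $R=f_0^{i-1}(\hat u_0^{i-1})-f_0^{i-1}(u_0^i)$ is at least $\underline\sigma(s_0^i)^2$ by (7). Failure of (6) gives $(1-q)R\le2\Delta_i$.

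This proves (11). Also, (8) applied between consecutive visits gives $\operatorname{av}\xi_n^i\le K/|W|+K\sum_{m\prec n}\operatorname{av}s_m^i$. Averaging (11) and using Cauchy–Schwarz, we find by forward induction that $\operatorname{av}s_n^i$ is small at every non-terminal node.

*A pause makes the approximations accurate.* Cut $W$ into blocks of $T+1$ rounds, discarding any remainder. Blocks have length $O(\log k)$, so in one of them the sum of all steps at all nodes is small. Within this block, call a visit to $n$ *late* if it comes after the first $T-t(n)$ rounds. We show by backward induction that late visits $j$ to non-root nodes satisfy

$$h_n^j(x_n^j)\ge h_n(x_n^j)-\varepsilon_k.$$

This holds at terminal nodes. Let $j$ be a late visit to a non-terminal node $n$, possibly the root. Each child $m$ had a late visit $i<j$ in round number $T-t(n)$. By (8), $x_m^i$ is within $\varepsilon_k$ of $\chi_m(x_n^j,u_n^j)$. By Lemma 4.1b, $h_m^{j-1}\ge h_m^i-\varepsilon_k$. Since $p_m^{j-1}-p_m$ is small, the induction hypothesis yields

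$$f_n^{j-1}(x_n^j,u_n^j)\ge f_n(x_n^j,u_n^j)-\varepsilon_k.$$

With (9), this completes the induction. With (7), it gives (10) at any visit in the last round. ■

### 4.4 Theorem for Convergence of Decisions

*Suppose that A1–A3 and A5 hold and that the amended algorithm is used. With probability one, $\|\hat x_n^k-x_n^k\|$ is small at every node, and*

$$s_n^k\qquad\text{and}\qquad\delta_n^k:=\operatorname{dist}(\hat u_n^k,U_n^*(x_n^k))$$

*are small at every non-terminal node. The incumbents are bounded and all their accumulation points are optimal policies. If the optimal policy is unique, they converge to it.*

**Proof.** Use forward induction. Suppose that the steps at all ancestors of $n$ are small. Visits to $n$ are $O(\log k)$ apart, so (8) shows that $\|\hat x_n^k-x_n^k\|$ and $\xi_n^k$ are small. Say $\xi_n^k=O(k^{-2\beta})$ with $\beta\in(0,1)$. Let $n$ be non-terminal.

Take $j$ from Lemma 4.3 with this $\beta$. Then $\|x_n^k-x_n^j\|$ is small, and $f_n^{k-1}\ge f_n^{j-1}-\varepsilon_k$. By (2), each $u\in U_n(x_n^k)$ is within $\varepsilon_k$ of some $v\in U_n(x_n^j)$. Thus (10) gives, for every large $k$,

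$$f_n^{k-1}(x_n^k,u)\ge h_n(x_n^k)-\varepsilon_k\qquad\text{for }u\in U_n(x_n^k).\tag{12}$$

At a visit $k$, let $v$ be the point of $U_n^*(x_n^k)$ nearest to $\hat u_n^{k-1}$. By (2), $\|\hat u_n^{k-1}-v\|\le\delta_n^{k-1}+K\xi_n^k$. By (12) and Lemma 4.1c, the left side of (7) is at least $-\varepsilon_k$. Expanding the inner product on its right side gives

$$\|u_n^k-v\|^2+(s_n^k)^2\le\|\hat u_n^{k-1}-v\|^2+\varepsilon_k.$$

The new incumbent is $u_n^k$ or $\hat u_n^{k-1}$. In either case, and trivially off the path, there is a fixed $\gamma\in(0,1)$ such that

$$\max\{(\delta_n^k)^2,(s_n^k)^2\}\le(\delta_n^{k-1})^2+Kk^{-2\gamma}.\tag{13}$$

Now take $j$ from Lemma 4.3 with $\gamma$ in place of $\beta$. With $v$ optimal, (10) and Lemma 4.1c give $f_n(x_n^j,u_n^j)\le h_n(x_n^j)+\varepsilon_k$. Since $\|\hat u_n^j-u_n^j\|\le s_n^j$, (2) gives $\delta_n^j\le\varepsilon_k$. Summing (13) from $j+1$ to $k$ yields $(\delta_n^k)^2\le\varepsilon_k+Kk^{-\gamma}$. So $\delta_n^k$ is small, and by (13) so is $s_n^k$. This completes the induction.

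The last assertions follow from Lemma 4.2 and the continuity of $U_n^*$ expressed by (2). ■

We can now prove the main result.

### 4.5 Theorem for Asymptotic Consistency and Optimality

*Suppose that A1–A3 and A5 hold and that the amended algorithm is used. The following hold with probability one. Let $n\neq0$, and let $y^k\in X_n$ satisfy $y^k-\hat x_n^k\to0$. In particular, $y^k$ may be the incumbent state whenever that state is admissible. Let $G^k$ be any one of the sequences $\phi_n^k$, $F_n^k$, $h_n^k$, $\mathcal H_n^k$.*

*a) $G^k(y^k)-h_n(y^k)\to0$, and $\mathcal H_n^k\to h_n$ uniformly on bounded subsets of $X_n$.*

*b) Suppose that along a subsequence $y^k\to\bar x$, $g^k\in\partial G^k(y^k)$ and $g^k\to g$. Then $g\in\partial h_n(\bar x)$. If $G^k=\phi_n^k$, then along that subsequence we also have*

$$\liminf F_n^k(y)\ge\lim F_n^k(y^k)+g^\top(y-\bar x)\qquad\text{for all }y\in X_n.$$

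*c) Every accumulation point of $\hat u_0^k$, and hence its limit if there is one, is an optimal first-stage decision.*

Parts a) and b) are the relations $\phi_n^k\xrightarrow{\partial}F_n^k\xrightarrow{\partial}\mathcal H_n^k$ of SZ, with the sequence on the right of each arrow understood through its limit.

**Proof.** Part c) is contained in Theorem 4.4, which also gives $y^k-x_n^k\to0$.

The numbers $\mathcal H_n^k(x)$ and $h_n(x)$ are the values of two linear programs on the subtree of $n$. Their constraints agree, their costs differ by $o(1)$, and both have optimal solutions of norm $O(1+\|x\|)$. This gives the uniform convergence.

For all four sequences we have

$$G^k(y)\le h_n(y)+K\|y-y^k\|^2+o(1)\quad(y\in X_n),\qquad G^k(y^k)\ge h_n(y^k)-o(1).\tag{14}$$

For $\mathcal H_n^k$ this was just shown, and at terminal nodes it is immediate. For $h_n^k$, use Lemma 4.1 together with (9) and (12) at the last visit. For $F_n^k\le\phi_n^k$, the upper bound follows by inserting the point of $U_n^*(y)$ nearest to $\hat u_n^k$, which is within $\delta_n^k+K\|y-x_n^k\|$ of it. The lower bound follows from (12), (2) and Lemma 4.1. Here $u^+$ is bounded on bounded sets because the $f_n^k$ are uniformly Lipschitz.

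Taking $y=y^k$ in (14) proves a). Passing to the limit in the subgradient inequality gives

$$h_n(y)+K\|y-\bar x\|^2\ge h_n(\bar x)+g^\top(y-\bar x).$$

Replace $y$ by $\bar x+t(y-\bar x)$, use convexity, and let $t\downarrow0$. This shows that $g\in\partial h_n(\bar x)$.

Finally, let $G^k=\phi_n^k$ at an intermediate node, and write $u^+=u^+(y^k)$. Then $(g^k,0)$ is a subgradient at $(y^k,u^+)$ of the regularized objective, viewed as a convex function of feasible pairs. Hence $(g^k,\sigma_k(\hat u_n^k-u^+))$ is such a subgradient of $f_n^k$. Its second component tends to zero, because $\phi_n^k(y^k)-F_n^k(y^k)\to0$ by a). Evaluating the subgradient inequality at $(y,u^+(y))$ finishes b). ■

### 4.6 Remarks on the need for the corrections

The examples satisfy A1–A3 and A5 on the reachable states, and work for any $q$ and any weights $1\le\sigma_k\le\bar\sigma$. A terminal cost $\max_i\ell_i(x)$, with $\ell_i$ affine, stands for the program $\min\{u:u\ge\ell_i(x)\text{ for all }i\}$.

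**Example 1 (the incumbents need not converge).** Let $T=1$, so that R1 and R2 are void. The root chooses $u_0\in[0,1]$ at no cost. Two equally likely leaves receive $x=u_0$ and have costs $x$ and $1-x$. The recourse matrix has full row rank even in the literal sense.

Once both leaves have been seen, $f_0^k$ is affine with slope $S_k/k$, where $S_k$ is a simple symmetric random walk. Fix $M>2\sqrt{\bar\sigma}$. With probability one, $S_k\ge2M\sqrt k$ for infinitely many $k$. If such a $k$ is large, then during the next $\lfloor M\sqrt k\rfloor$ iterations the slope is at least $M/(2\sqrt k)$ and the ratio of consecutive slopes exceeds $q$. So (6) holds throughout, and each step moves the incumbent left by at least $M/(2\bar\sigma\sqrt k)$ or takes it to $0$. By the choice of $M$, it reaches $0$.

By symmetry it also equals $1$ infinitely often. This contradicts Theorem 4.4 of SZ, whose proof infers convergence from the vanishing of the average squared step.

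**Example 2 (R1 cannot be omitted).** Take a single path $0,1,2$. The root chooses $x_1=u_0\in[0,1]$ at no cost. Node 1 pays $x_1/2$ and chooses $x_2=u_1$ with $|u_1|\le1+x_1$. Node 2 pays $2+|x_2|$. Then $h_1(x)=2+x/2$, and the unique first-stage optimum is $u_0=0$.

Basic dual solutions at node 2 give only the cuts $2\pm x$. With either one, step 2 forms at node 1 the cut

$$x/2+2-(1+x)=1-x/2.$$

Any valid cut from the initialization is divided by $k$, and so is at most $5/(2k)$ on $[0,1]$. Without R1 we therefore have $f_0^k(u)=1-u/2$ for $k\ge5$. With or without R2, the incumbent reaches $u_0=1$ and stays there. This contradicts the optimality assertion in Theorem 4.5 of SZ. Their equation (18) treats the cuts as asymptotically tight, which fails here.

**Example 3 (R2 cannot be omitted).** Let $e_1,\dots,e_4$ be the vertices of a regular tetrahedron centered at $0\in\mathbb R^3$, and let $\psi(x)=\max_ie_i^\top x$. The root chooses $x=u_0\in[-1,1]^3$ at no cost. Its only child, node 1, chooses $y\ge\psi(x)$ and $w\in[0,4]$, and pays $y$. Two equally likely leaves cost $4+2w$ and $4-w$. Thus $h_1=4+\psi$, and only $w=0$ is optimal.

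Let $\eta_k\to1/2$ be the empirical mean of the slope in $w$. With positive probability, the first path ends at the second leaf and $\eta_k>0$ for all $k\ge2$. On this event the initialization gives $\hat u_0=0$ and $\hat w=4$. Run the algorithm without R2, with or without R1.

All cuts lie below $h_1$. For $k\ge2$, the cuts of step 2 have the form $4+e_i^\top x$ and make $f_0^k$ exact at $0$ and at $u_0^k$, while all rescaled cuts are below $4$ at $0$. So after each iteration only new cuts are active at $0$. There are at most three of them, and no three of the $e_i$ have $0$ in their convex hull. Hence $0$ never minimizes $f_0^k$, and the next candidate is nonzero.

The left side of (6) is then $\psi(u_0^k)>0$, so the test fails for every $k\ge2$. Consequently $\hat w=4$ forever, and

$$F_1^k(0)=4+\eta_k(4-\eta_k/\sigma_k)$$

eventually exceeds $5$, whereas $\mathcal H_1^k(0)=4$. This contradicts the consistency of values in Theorem 4.5 of SZ. ■

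## 5 Conclusions

Under A1–A3 and A5, MSD with amendments R1 and R2 is asymptotically consistent at every non-root node, and its incumbents approach the set of optimal policies with probability one. The proof does not require the approximations to converge. It needs only that they fall by $O(1/k)$ per iteration, remain asymptotically below the true value functions, and are nearly tight when the proximal step is short.

The argument also shows that the first-stage incumbent is within $O(k^{-\alpha})$ of the optimal set for some $\alpha>0$. The exponent it provides deteriorates with the dimension and the horizon, and we do not claim that it is sharp.
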